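# How Long Does It Take to Compare Two Elections?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The isomorphic swap and Spearman distances measure how far two ordinal elections are from being identical up to the names of candidates and voters. Faliszewski et al. proved that both are NP-hard to compute and asked for tight running-time bounds. We provide such bounds, assuming the Exponential Time Hypothesis for the lower ones and ignoring polynomial factors. Consider elections with $m$ candidates and $n$ voters, and a bound $k$ on their distance. Depending on the parameter, the Spearman distance takes time $2^{\Theta(m\log m)}$, $2^{\Theta(n\log n)}$, or $2^{\Theta(\sqrt{k\log k})}$, and the swap distance takes time $2^{\Theta(m\log m)}$ or $2^{\Theta(k)}$.

We also show that the swap distance is NP-hard already for two voters. Moreover, for each $\varepsilon>0$ there is a constant number of voters for which it is NP-hard to approximate within factor $2-\varepsilon$. This matches the known FPT 2-approximation.

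## 1 Introduction

We study the problem of comparing two elections of the same size, in which every voter ranks all the candidates. Faliszewski, Skowron, Slinko, Sornat, Szufa, and Talmon [7] proposed to match the candidates, match the voters, and add up the distances between matched votes, using the best possible matchings. If votes are compared by the swap or the Spearman distance, the resulting problems are called swap-ID and Spearman-ID.

Their main results are that both problems are NP-complete, and hard to approximate unless Graph Isomorphism is in P. They also gave FPT algorithms, but these are far from the known lower bounds. For example, their algorithm for swap-ID takes time $O^*(k^{5k})$, whereas their lower bound only excludes time $O^*(2^{o(\sqrt k)})$. Likewise, nothing ruled out improving the search over all $m!$ candidate matchings to time $O^*(2^m)$. We close these gaps.

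### 1.1 Motivation

Isomorphic distances are used to draw maps of elections [3, 17] and to study diversity and polarization [6]. In [3, 6] they are computed by brute force, which restricts the experiments to about ten candidates.

There was a reason to hope for better. Swap-ID generalizes Kemeny Score, which can be solved in time $O^*(2^m)$ [2] and in time $O^*(2^{O(\sqrt k)})$ [11], and is trivial for two voters. Under standard assumptions, we show that none of these three properties extends to swap-ID. Surprisingly, Spearman-ID does have an algorithm subexponential in $k$, even though the two distances are always within a factor of two of each other.

### 1.2 Our Contribution

Table 1 summarizes the running times. All the lower bounds assume the Exponential Time Hypothesis (ETH).

1. We strengthen the NP-completeness theorems of [7] to tight lower bounds. In particular, brute force is optimal, up to a constant in the exponent, with respect to $m$ for both distances and with respect to $n$ for the Spearman distance. Swap-ID is NP-complete for two voters, which is the smallest possible number.
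2. We give deterministic algorithms that run in time $O^*(2^{O(k)})$ for swap-ID and in time $O^*(2^{O(\sqrt{k\log k})})$ for Spearman-ID. Both match our lower bounds.
3. We show that, unless $\mathrm P=\mathrm{NP}$, the best constant approximation ratio for swap-ID achievable in FPT time with respect to $n$ is exactly 2.

| Distance | Parameter | Known before | This paper |
|---|---|---|---|
| Spearman | $m$ | at most $m!$ | $2^{\Theta(m\log m)}$ |
| Spearman | $n$ | at most $n!$ | $2^{\Theta(n\log n)}$ |
| Spearman | $k$ | at most $k!$ | $2^{\Theta(\sqrt{k\log k})}$ |
| swap | $m$ | between $2^{\Omega(m)}$ and $m!$ | $2^{\Theta(m\log m)}$ |
| swap | $n$ | NP-complete for $n=3$ | NP-complete for $n=2$ |
| swap | $k$ | between $2^{\Omega(\sqrt k)}$ and $k^{5k}$ | $2^{\Theta(k)}$ |

*Table 1: Running times, up to polynomial factors. Lower bounds assume ETH.*

### 1.3 Related Work

The closest work is [7], which poses the questions about $m$ and $k$ answered here. Its lower bounds for swap-ID are inherited from Kemeny Score [1]. Recently, Peters [15] and Madarasi [13] proved that Kemeny Score is NP-complete for three voters, and this transfers to swap-ID through the reduction in [7]. The inapproximability theorems of [7] give polynomial factors, but they need unboundedly many voters and rely on Graph Isomorphism. Guśpiel [9] proved NP-hardness of a related problem, finding a perfect matching with the fewest crossings in a two-layer bipartite graph.

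We borrow several ideas. Both our algorithms start from the closest pair of matched votes, as does the approximation algorithm in [7]. Our lower bound in terms of $m$ starts from a problem of Lokshtanov, Marx, and Saurabh [12], and cancels unwanted terms using reversed votes, in the spirit of McGarvey [14]. Grouping the vertices of a colored graph and guessing multiplicities, as we do in Theorem 5, is a technique of Cygan et al. [4].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. The $O^*$ notation hides factors polynomial in the input size. For a statement $P$, we let $[P]$ be 1 if $P$ holds and 0 otherwise.

An election $E=(C,V)$ has a set $C$ of $m$ candidates and a list $V=(v_1,\dots,v_n)$ of votes, that is, linear orders over $C$. We write votes as words, best candidate first, and $\mathrm{pos}_v(c)$ is the position of $c$ in $v$. The swap distance $d_{\mathrm{swap}}(u,v)$ counts *inversions*, the pairs of candidates that $u$ and $v$ order differently. The Spearman distance is $d_{\mathrm{Spear}}(u,v)=\sum_c|\mathrm{pos}_u(c)-\mathrm{pos}_v(c)|$. Diaconis and Graham [5] proved that
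$$d_{\mathrm{swap}}\le d_{\mathrm{Spear}}\le 2\,d_{\mathrm{swap}}.\tag{1}$$

Let $E'=(C',V')$ have the same size as $E$, and let $d$ be one of these two distances. A *solution* consists of a candidate matching $\sigma\colon C\to C'$ and a voter matching $\nu\colon[n]\to[n]$, both bijective. Its *cost* is $\sum_i d(\sigma(v_i),v'_{\nu(i)})$. The isomorphic distance is the smallest cost, and the decision problems ask whether it is at most $k$.

Given $\sigma$, an optimal $\nu$ can be found in polynomial time. For the Spearman distance, an optimal $\sigma$ can also be found in polynomial time given $\nu$ [7]. This yields the upper bounds $m!$ and $n!$ in Table 1.

ETH asserts that, for some $c>0$, 3SAT with $N$ variables cannot be solved in time $O^*(2^{cN})$. We reduce from three problems.

**Lemma 1.** *Max-Cut on simple $N$-vertex graphs with all degrees in $\{2,4\}$ is NP-complete and, under ETH, cannot be solved in time $2^{o(N)}$.*

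*Proof.* Not-All-Equal 3SAT is NP-complete. By sparsification [10] and the standard linear-size reduction, under ETH it cannot be solved in time subexponential in the number of clauses. Duplicate all clauses, so that each variable occurs at least twice. Create a triangle for each clause, with one vertex per literal. For each variable, order its occurrences cyclically and join consecutive ones by a new path, of length 2 if their signs agree and of length 3 otherwise.

Every cut leaves an uncut edge in each triangle. A cut with no further uncut edges exists exactly if the formula has a not-all-equal assignment. ∎

**Permutation Clique.** We are given a graph on the vertex set $[\ell]\times[\ell]$, and ask whether $\{(a,\sigma(a)):a\in[\ell]\}$ is a clique for some permutation $\sigma$. Under ETH, this cannot be decided in time $2^{o(\ell\log\ell)}$ [12].

**Label Cover.** We are given a bipartite graph with parts $X,Y$, in which vertices of $X$ have degree $\delta_X$ and vertices of $Y$ have degree $\delta_Y$. Each edge $xy$ carries a surjection $\pi_{xy}\colon A\to B$, where $|B|\ge2$. A labeling $\lambda$ maps $X$ to $A$ and $Y$ to $B$, and satisfies $xy$ if $\pi_{xy}(\lambda(x))=\lambda(y)$. For each $\eta>0$ there are constant $A,B,\delta_X,\delta_Y$ for which it is NP-hard to distinguish fully satisfiable instances from those where at most an $\eta$ fraction of the edges can be satisfied. This is parallel repetition [16] applied to the 3SAT-5 problem of Feige [8].

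## 3 Lower Bounds for Computing Isomorphic Distances

### 3.1 Few Candidates

We begin by showing that the search over candidate matchings cannot be substantially improved.

**Theorem 2.** *Under ETH, neither swap-ID nor Spearman-ID can be solved in time $O^*(2^{o(m\log m)})$.*

*Proof.* Let $d$ be either distance, and let $G$ be an instance of Permutation Clique with $\ell$ sufficiently large. For a permutation $\sigma$ of $[\ell]$, let $e(\sigma)$ be the number of edges induced by $\{(a,\sigma(a)):a\in[\ell]\}$. The *core* candidates are $[\ell]\cup\{x,y\}$, and we set $r=\ell+2$. We extend each $\sigma$ by fixing $x$ and $y$.

**Gadgets.** A *gadget* is a pair of equally long lists of orders over the core. Its cost under $\sigma$ is the smallest cost of matching the left list to the right one. A family of gadgets *realizes* a function of $\sigma$ if its total cost equals this function plus a known constant.

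The gadget with left list $(u)$ and right list $(u')$ realizes $d(\sigma(u),u')$. Now consider the $r$ cyclic shifts of $u'$ and their $r$ reversals. They order each pair both ways equally often, and put each candidate on each position twice. So their total distance from an order does not depend on that order. Hence $2r-1$ gadgets realize $-d(\sigma(u),u')$.

For a quadruple $(u_1,u_2;u_1',u_2')$ of orders, put
$$d_{ij}=d(\sigma(u_i),u'_j),\qquad \Delta=d_{12}+d_{21}-d_{11}-d_{22}.$$
Two copies of the gadget with lists $(u_1,u_2)$ and $(u_1',u_2')$ cost $\sum_{i,j}d_{ij}-|\Delta|$. Therefore each of $\Delta$, $-\Delta$, and $-|\Delta|$ is realized by $O(r)$ gadgets.

Fix $a\ne b$ and $a'\ne b'$ in $[\ell]$, and let $\alpha=[\sigma(a)=a']$ and $\beta=[\sigma(b)=b']$. In the quadruples below, the omitted suffix is the same in $u_1$ and $u_2$, and the same in $u'_1$ and $u'_2$.

For the swap distance, use $(ab\cdots,\ ba\cdots;\ a'b'\cdots,\ b'a'\cdots)$. Only the pair $\{a,b\}$ can contribute to $\Delta$. We get $\Delta=2$ if $\alpha\beta=1$, $\Delta=-2$ if $\sigma(a)=b'$ and $\sigma(b)=a'$, and $\Delta=0$ otherwise. Thus $-\Delta-|\Delta|=-4\alpha\beta$. Summing over all such pairs $\{(a,a'),(b,b')\}$ that are edges of $G$, we realize $-4e(\sigma)$.

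For the Spearman distance, we use quadruples in which every candidate moves by at most one position. A candidate $c$ then contributes to $\Delta$ only if $c$ and $\sigma(c)$ move between the same two positions. It contributes $2$ if they move in the same direction and $-2$ otherwise. Hence $(ax\cdots,\ xa\cdots;\ a'y\cdots,\ ya'\cdots)$ gives $\Delta=2\alpha$, and we obtain $2\beta$ in the same way. The quadruple
$$(axby\cdots,\ xayb\cdots;\ a'yxb'\cdots,\ ya'b'x\cdots)$$
gives $\Delta=2\alpha-2\beta$. So we can realize $2\alpha+2\beta-|2\alpha-2\beta|=4\alpha\beta$. Summing over all such pairs that are non-edges gives $4\binom\ell2-4e(\sigma)$.

In both cases, $O(r^5)$ gadgets realize $-4e(\sigma)$. Let $J$ be the total length of their left lists.

**Construction.** Add candidates $t_1,\dots,t_r$ and $4r$ central candidates, so that $m=6r$. The *tag* of a word $w\in\{0,1\}^r$ ranks the $t_j$ with $w_j=1$, then the central candidates, and then the other $t_j$, each part in a fixed order. By Hoeffding's inequality, a Hamming ball of radius $r/4$ contains at most an $e^{-r/8}$ fraction of all words. So in time $2^{O(r)}$ we can greedily choose at least $e^{r/8}$ words at pairwise Hamming distance at least $r/4$. Their tags are at swap distance at least $r^2$ and, by (1), also at Spearman distance at least $r^2$.

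Set $W=2Jm^2+1$ and add one *anchor* gadget. To form its left list, take the $2\ell$ cyclic shifts and reversed cyclic shifts of $12\cdots\ell$, append $xy$ to each, and use $W$ copies of each result. Its right list has $2\ell W$ copies of $12\cdots\ell\,xy$.

Give each gadget its own tag and append this tag to all its orders. The left lists form $E$ and the right lists form $E'$.

**Correctness.** Call a candidate matching *proper* if it fixes every candidate outside $[\ell]$. For an arbitrary candidate matching $\sigma$, let $\psi(\sigma)$ be the total distance from the images of the $2\ell$ left anchor votes to the right anchor vote. We claim that $\psi$ takes a common value $\psi_0$ on proper matchings and is larger on all the others.

For the swap distance, pairs within $[\ell]$ contribute a constant, and the other pairs contribute zero exactly if $\sigma$ is proper. For the Spearman distance, candidates outside $[\ell]$ contribute zero exactly if $\sigma$ is proper. A candidate $c\in[\ell]$ contributes $2\sum_{j\le\ell}|j-p|$, where $p$ is the position of $\sigma(c)$. This value is larger for each $p>\ell$ than for each $p\le\ell$, so proper matchings minimize the total. The claim follows.

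In any solution, at most $J$ left anchor votes are matched outside the anchor gadget, so the cost is at least $W\psi(\sigma)-Jm^2$. A proper solution that matches votes within gadgets costs at most $W\psi_0+Jm^2$. Thus every optimal $\sigma$ is proper.

Under a proper $\sigma$, the distance between two votes is the distance between their cores plus the distance between their tags. A vote matched outside its gadget therefore costs at least $r^2$. Each gadget has equally many such votes on both sides, and we can rematch them within the gadget at cost at most $r^2$ each. So the distance between $E$ and $E'$ is a known constant minus $4\max_\sigma e(\sigma)$.

The reduction takes time $2^{O(\ell)}$ and produces $O(\ell)$ candidates and polynomially many voters, which proves the theorem. ∎

### 3.2 Swap Distance with Two Voters

The next lemma lets us restrict the matchings without adding voters. Suppose that $E$ and $E'$ have the same candidate set $C$. A *cell structure* specifies, for each $i$, a partition of $C$ into *cells* that both $v_i$ and $v_i'$ rank as consecutive blocks, with the blocks in the same order. A permutation of $C$ is *admissible* if it maps each cell of each of these partitions onto itself.

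**Lemma 3.** *Given elections with $n\ge2$ voters and a cell structure, we can compute in polynomial time two elections with $n$ voters whose isomorphic swap distance is*
$$\min_{\sigma\text{ admissible}}\ \sum_i d_{\mathrm{swap}}(\sigma(v_i),v_i').$$
*In the new elections, every optimal solution uses the identity as its voter matching.*

*Proof.* Let $K=n|C|^2$, which exceeds the minimum above. Create sets $D_1,\dots,D_n$ of $K|C|$ dummy candidates each. Modify $v_i$ and $v_i'$ identically: insert $K$ members of $D_i$ after each cell, append the rest of $D_i$, and then append all the other sets $D_j$. Let $M\ge K$ be the resulting number of candidates. Append $3nM$ further dummies to all the votes, in the same order. Finally, insert a marker $z$ on position $3iM$ of $v_i$ and of $v'_i$.

An admissible $\sigma$, extended by the identity, creates no inversions that involve new candidates when $\nu$ is the identity. So the distance is at most the stated minimum.

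Conversely, an optimal solution costs less than $K$, so it displaces each candidate by less than $K$ in each pair of matched votes. Two positions of $z$ differ by at least $3M$, so two positions of $\sigma(z)$ differ by more than $M$. Only $z$ has this property. Hence $\sigma(z)=z$, and this forces $\nu$ to be the identity.

In vote $i$, every dummy outside $D_i$ is more than $K$ positions away from all of $C$. Since $n\ge2$, it follows that $\sigma(C)=C$. Different cells are also more than $K$ positions apart, so $\sigma$ is admissible on $C$. Counting only the inversions within $C$ gives the lower bound. ∎

With two voters, we let the first one describe the vertices of a graph and the second one its edges.

**Theorem 4.** *Swap-ID is NP-complete for elections with two voters. Under ETH, it cannot be solved in time $O^*(2^{o(k)})$, even for such elections.*

*Proof.* Membership in NP is clear. Let $G$ be a graph as in Lemma 1, with edge set $F$.

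**Construction.** An *incidence* is a pair consisting of an edge and one of its endpoints. For each incidence $h$ we create candidates $h^0$ and $h^1$. We also create a filler $f_e$ for each edge $e$, and a filler $f_u$ for each vertex $u$ of degree 2.

A vertex $u$ with incidences $h_1,\dots,h_r$ gives a cell that both $v_1$ and $v_1'$ rank as
$$h_1^0\cdots h_r^0\ f_u\ h_1^1\cdots h_r^1,$$
where $f_u$ is omitted if $r=4$. An edge $e$ with incidences $h,g$ gives a cell that $v_2$ and $v_2'$ rank, respectively, as
$$h^0g^0f_e\,h^1g^1\qquad\text{and}\qquad g^1h^1f_e\,g^0h^0.$$
Each edge filler is a singleton cell in the first votes, and each vertex filler is a singleton cell in the second votes. We apply Lemma 3.

**Correctness.** An admissible permutation fixes the fillers. For each incidence $h$, it either fixes $h^0$ and $h^1$ (we write $z_h=0$) or exchanges them ($z_h=1$). All such choices are admissible.

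Consider a vertex of degree $r$ with $j$ exchanged incidences. Each exchanged pair is inverted, and creates two more inversions with the filler if there is one. Two incidences create two inversions between them if at least one is exchanged, and none otherwise. So the cell costs
$$j+(4-r)j+2\left(\tbinom r2-\tbinom{r-j}2\right)=4j+j(r-j).$$

An edge cell costs $10$, $5$, or $2$ when none, one, or both of its incidences are exchanged. This equals $10-4(z_h+z_g)-[z_h\ne z_g]$.

Let $j_u$ be the number of exchanged incidences at $u$. The linear terms cancel, and the total cost is
$$10|F|+\sum_u j_u(\deg u-j_u)-\sum_{e\in F}[\text{the incidences of }e\text{ have different values}].$$
Setting all values at $u$ to the majority value removes $j_u(\deg u-j_u)$ from the first sum. It decreases the second sum by at most $\min(j_u,\deg u-j_u)$, which is no larger. So some optimal choice is constant at each vertex, and the distance is $10|F|$ minus the size of a maximum cut. As $|F|\le2N$, both claims follow from Lemma 1. ∎

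### 3.3 Spearman Distance with Few Voters or a Small Bound

For the Spearman distance we encode the cut in the voter matching, so that each voter carries logarithmically many bits.

**Theorem 5.** *Under ETH, Spearman-ID can be solved neither in time $O^*(2^{o(n\log n)})$ nor in time $O^*(2^{o(\sqrt{k\log k})})$.*

*Proof.* A $\pm1$ matrix $P$ with $n$ rows defines an election $E(P)$ with candidates $p_j,q_j$ for each column $j$. Voter $i$ ranks these two on positions $2j-1$ and $2j$, with $p_j$ first exactly if $P_{ij}=1$.

Fix a voter matching $\nu$ between $E(P)$ and $E(Q)$, and let $h_j$ count the rows $i$ with $P_{ij}\ne Q_{\nu(i)j}$. Matching $p_j$ to $p_j$ costs $h_j$, matching it to $q_j$ costs $n-h_j$, and every other choice costs at least $n$. The symmetric statement holds for $q_j$. The cheapest choices can all be made simultaneously, so the optimal cost for $\nu$ is
$$\sum_j2\min(h_j,n-h_j)=\sum_j\Big(n-\Big|\sum_iP_{ij}Q_{\nu(i)j}\Big|\Big).\tag{2}$$

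**Construction.** Let $G$ be as in Lemma 1, with $N$ vertices and edge set $F$. We ask for a cut of size at least $\kappa$, where $\kappa\le|F|$. Color $G$ properly with colors from $[5]$. Let $\ell=\lfloor\frac12\log N\rfloor$, and split each color class into groups of at most $\ell$ vertices, obtaining $g\le N/\ell+5$ groups. Say that vertex $u$ is the $j(u)$-th member of group $i(u)$.

A cut can be described by assigning a word from $\{\pm1\}^\ell$ to each group. For each color and each word, we guess how many groups of this color receive this word. There are at most $(g+1)^{5\cdot2^\ell}=2^{o(N)}$ guesses. For each guess, we fix an assignment $w_1,\dots,w_g$ of words to the groups with these multiplicities, and build one instance.

Let $n=2g+2$. Row $i\le g$ has the color of group $i$, and the other rows have color 0. The matrices $P$ and $Q$ have two kinds of columns.

1. For each color in $[5]$ there are $n|F|+1$ columns in which both matrices have $-1$ on the rows of this color and $1$ elsewhere.
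2. For each edge $uu'$ there is one column. In it, $P$ has $-1$ in rows $i(u)$ and $i(u')$, and $1$ elsewhere. Matrix $Q$ has $w_i[j(u)]$ in each row $i$ that has the color of $u$, and $-w_i[j(u')]$ in each row $i$ that has the color of $u'$. We choose its other entries so that the column sums to zero. This is possible because at most $g$ entries are prescribed.

We set $k=n|F|-4\kappa$.

**Correctness.** Suppose that $\nu$ does not preserve colors. Then for some color in $[5]$ all its columns have $0<h_j\le2g<n$, and the cost exceeds $k$.

If $\nu$ preserves colors, then the columns of the first kind cost nothing. Put $y_u=w_{\nu(i(u))}[j(u)]$. For the column of an edge $uu'$, the inner sum in (2) is $-2(y_u-y_{u'})$. So the total cost is $n|F|$ minus four times the size of the cut $y$. Every cut arises in this way from some guess and some color-preserving $\nu$. Hence $G$ has the required cut exactly if one of our instances has distance at most $k$.

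Each instance has polynomial size, with $n=O(N/\log N)$ and $k=O(N^2/\log N)$. Thus both $n\log n$ and $\sqrt{k\log k}$ are $O(N)$, and either of the excluded algorithms would contradict Lemma 1. ∎

Faliszewski et al. [7] also suggest the range of positions that a candidate can take as a parameter. The same construction shows that it does not help.

**Corollary 6.** *Both problems are NP-hard under polynomial-time Turing reductions, even if each candidate appears on at most two positions, and these are adjacent.*

*Proof.* With $\ell=1$, the proof above makes polynomially many guesses. The solutions attaining (2) have swap cost equal to half their Spearman cost. So, by (1), the swap distance is exactly half the Spearman distance on these instances. ∎

## 4 Approximation and Parameterized Algorithms

### 4.1 Approximability

Solving Spearman-ID in time $O^*(n!)$ and applying (1) gives a 2-approximation for swap-ID [7]. This ratio is optimal.

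**Theorem 7.** *For each $\varepsilon>0$ there is a constant $n$ such that approximating the isomorphic swap distance within factor $2-\varepsilon$ is NP-hard for elections with $n$ voters. This holds even if the voter matching is given.*

*Proof.* Choose an integer $T\ge2$ with $(2T-3)/(T+3)>2-\varepsilon$, and take a Label Cover instance with $\eta=T^{-3}/2$. Let $\phi(p)=p(2-p)$.

**Intuition.** Our votes consist of blocks, each with an upper and a lower half. Moving a fraction $p$ of a block to the opposite half will cost about $\phi(p)$. Every candidate has to move in some block. A satisfying labeling concentrates these moves in blocks with $p=1$. Without one, the moves are spread thinly, and each costs almost twice as much.

**Construction.** We use a list of *tests*, with $T$ copies of each $b\in B$ and one copy of each $a\in A$. Put
$$n=\delta_X\delta_Y(T|B|+|A|)+1,\qquad R=2n,\qquad r=R\delta_Y,\qquad s=2^{|A|-2}.$$
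For each $x\in X$ we create $R$ *teams* of $2s$ candidates. Each member $c$ of a team receives a subset $z(c)\subseteq A$ of even size and a subset $z'(c)\subseteq A$ of odd size. Within a team, each subset of $A$ is used exactly once.

For $y\in Y$ and a test $\tau$, the *block* $(y,\tau)$ consists of the $r$ teams of the neighbors of $y$. For a team of neighbor $x$, let $Q=\pi_{xy}^{-1}(b)$ if $\tau$ is a copy of $b$, and let $Q=\{a\}$ if $\tau=a$. In $E$, the upper half of the block lists, team by team, the members $c$ with $|z(c)\cap Q|$ even. The lower half lists the other members, with the teams in the same order. In $E'$ we do the same with $z'$. Since $\emptyset\ne Q\ne A$, each team has $s$ members in each half, in both elections.

Greedily partition $Y$ into $\delta_X\delta_Y$ classes, so that vertices in the same class have disjoint neighborhoods. For each class and each test $\tau$, create a voter in both elections. Its cells are the blocks $(y,\tau)$ for $y$ in this class, followed by the remaining teams, one cell each. Add a last voter whose cells are the teams.

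There are $n$ voters, and a permutation is admissible exactly if it preserves every team. We apply Lemma 3, which also accounts for the last sentence of the theorem.

**Cost of a Matching.** For an admissible $\sigma$, let $\Lambda(c)=z(c)\mathbin{\triangle}z'(\sigma(c))$. This set has odd size. Candidate $c$ changes its half in a block exactly if $|\Lambda(c)\cap Q|$ is odd. Let $p_{y\tau}$ be the fraction of block $(y,\tau)$ that changes halves.

Consider teams $g$ and $h$ of this block, with $g$ listed first, and let $p_g$ and $p_h$ be their fractions. In each team, equally many members move up and down. A member of $h$ precedes a member of $g$ exactly if the former is in the upper half and the latter is in the lower half. This holds for $s^2$ pairs in each of the two votes, and for $s^2(1-p_g)(1-p_h)$ pairs in both. Hence the number of inversions between different teams of the block is
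$$\sum_{g<h}2s^2\big(1-(1-p_g)(1-p_h)\big)=s^2\Big(r^2\phi(p_{y\tau})-\sum_g\phi(p_g)\Big).$$
Within a team there are at most $2s^2$ inversions per vote. So the cost of $\sigma$ differs from $s^2r^2\sum_{y,\tau}\phi(p_{y\tau})$ by at most $2s^2nR|X|$. Divide by $s^2r^2|Y|$ and use $|X|\delta_X=|Y|\delta_Y$. The normalized cost then differs by at most 1 from
$$\Psi(\sigma)=\mathbb E_{y}\sum_\tau\phi(p_{y\tau}),$$
where $y$ is uniform in $Y$.

**A Good Labeling Implies Small Distance.** Let $\lambda$ satisfy all edges. In each team of $x$, match $c$ to the member whose odd set is $z(c)\mathbin\triangle\{\lambda(x)\}$. Then $p_{yb}=[b=\lambda(y)]$ and $\sum_ap_{ya}=1$. So $\Psi\le T+2$, and the normalized distance is at most $T+3$.

**Small Distance Implies a Good Labeling.** Suppose that some admissible $\sigma$ has $\Psi(\sigma)\le2T-2$. The fibers of $\pi_{xy}$ partition $A$, so every set $\Lambda(c)$ meets one of them in an odd number of elements. Thus $\sum_bp_{yb}\ge1$. With $\mu_y=\max_bp_{yb}$, we get $\sum_b\phi(p_{yb})\ge2-\mu_y$.

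Choose a uniform edge $xy$ and a uniform candidate $c$ from the teams of $x$. Then $\mathbb E_y\sum_ap_{ya}=\mathbb E|\Lambda(c)|$. Since $\phi(p)\ge p$, we have
$$2T-2\ \ge\ \Psi(\sigma)\ \ge\ 2T-T\,\mathbb E\mu_y+\mathbb E|\Lambda(c)|.$$
It follows that $\mathbb E\mu_y\ge2/T$ and $\mathbb E|\Lambda(c)|\le T$.

Label each $y$ with a $b$ that attains $\mu_y$. By Markov's inequality, with probability at least $2/T-1/T$ the set $\Lambda(c)$ both meets $\pi_{xy}^{-1}(\lambda(y))$ and has at most $T^2$ elements. Label each $x$ by choosing a uniform candidate $c$ from its teams and a uniform element of $\Lambda(c)$. In expectation, this satisfies at least a $T^{-3}>\eta$ fraction of the edges.

So on no-instances every admissible $\sigma$ has $\Psi(\sigma)>2T-2$, and the normalized distance exceeds $2T-3$. The choice of $T$ completes the proof. ∎

### 4.2 Fixed-Parameter Tractability

Our two algorithms share their first steps. Suppose that the distance, swap or Spearman, is at most $k$, and fix an optimal solution $(\sigma,\nu)$. We may assume $n\ge2$. By (1), the Spearman cost of this solution is at most $2k$, so some pair of matched votes is at Spearman distance at most
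$$t=2k/n.$$
We try all $n^2$ choices of this pair, and rename the candidates in both elections so that both votes read $12\cdots m$. For the right choice, $\sigma$ is a permutation of $[m]$ with
$$\sum_c|\sigma(c)-c|\le t.\tag{3}$$
If $k<n$, this forces $\sigma$ to be the identity, and we finish in polynomial time. We therefore assume $n\le k$.

For a voter $i$, a candidate $c$, and a set $S$ of voters, define
$$x_{ic}=|\mathrm{pos}_{v_i}(c)-\mathrm{pos}_{v'_{\nu(i)}}(c)|,\qquad x_c(S)=\sum_{i\in S}x_{ic},\qquad x_c=x_c([n]).$$
These values depend on the unknown $\nu$, but not on $\sigma$. If $\sigma(c)=c$, then $x_c$ is the contribution of $c$ to the Spearman cost. By (3), at most $t$ candidates are not fixed. Hence, for each $\theta\ge0$,
$$\sum_c\min(\theta,x_c)\le2k+\theta t.\tag{4}$$

**Lemma 8.** *Each nontrivial cycle of $\sigma$ contains a candidate $c$ with $x_c\ge1$ in the case of the swap distance, and with $x_c\ge n/2$ in the case of the Spearman distance.*

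*Proof.* Suppose that a cycle $Z$ contains no such candidate. Let $\sigma'$ be the identity on $Z$ and agree with $\sigma$ elsewhere. We show that $\sigma'$ is strictly cheaper, contradicting optimality.

For the Spearman distance, take $c\in Z$. The candidates $c$ and $\sigma(c)$ have different positions in each vote of $E'$. By the triangle inequality, matching $c$ to $\sigma(c)$ costs at least $n-x_c>x_c$. Matching $c$ to itself costs $x_c$.

For the swap distance, consider matched votes $v$ and $v'$. They order $Z$ identically, because $x_c=0$ for all $c\in Z$. Pairs outside $Z$ are unaffected by the change. Within $Z$, there is an inversion under $\sigma$ and none under $\sigma'$. Finally, take $c\notin Z$. Let $\alpha$ members of $Z$ precede $c$ in $v$, and let $\beta$ members of $Z$ precede $\sigma(c)$ in $v'$. Under $\sigma$ there are at least $|\alpha-\beta|$ inversions between $c$ and $Z$. Under $\sigma'$ there are exactly $|\alpha-\beta|$. ∎

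Choose one candidate as in Lemma 8 from each nontrivial cycle, and call the resulting set $R$. We have $|R|\le t/2$. It suffices to find this set.

**Lemma 9.** *Given $R$, we can find an optimal solution in time $O^*(3^t)$.*

*Proof.* Traverse the cycles in the increasing order of their representatives, starting each at its representative, and record the differences $\sigma(c)-c$. Together with $R$, this sequence determines $\sigma$. By (3), it consists of nonzero integers whose absolute values sum to at most $t$. There are $1+\sum_{j=1}^{\lfloor t\rfloor}2\cdot3^{j-1}=3^{\lfloor t\rfloor}$ such sequences. For each that yields a permutation, we compute an optimal voter matching. ∎

Both algorithms run this procedure for a family of possible sets $R$. They accept only after finding a solution of cost at most $k$, so wrong guesses do no harm.

**Theorem 10.** *For $n\ge2$, swap-ID can be solved in time $O^*(n^{O(k/n)})$. In particular, it can be solved in time $O^*(2^{O(k)})$.*

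*Proof.* Let $D_{ij}$ be the set of candidates whose positions in $v_i$ and $v'_j$ differ. Compute the union $U$ of all the sets $D_{ij}$ of size at most $4k$. Then $|U|\le4kn^2=2tn^3$.

By (4) with $\theta=1$, at most $4k$ candidates have $x_c\ge1$. So each $D_{i\nu(i)}$ is included in $U$, and hence $R\subseteq U$. The set $U$ has at most $(2en^3)^t$ subsets of size at most $t$, and we apply Lemma 9 to each of them. The second bound follows because $(\log n)/n\le1$. ∎

For the Spearman distance we cannot afford to spend $\log n$ bits on each member of $R$. Instead, we guess a small part of $\nu$ and use it to sort the candidates so that the members of $R$ tend to come early.

**Theorem 11.** *Spearman-ID can be solved in time $O^*(2^{O(\sqrt{k\log k})})$.*

*Proof.* Put $L=\lceil\sqrt{k\log k}\,\rceil$ and $s=k/L$, so that $s\log k\le L$. If $n\le s$, we try all $n!\le2^L$ voter matchings. So assume $n>s$. Then $k<nL$ and $t<2L$. We first define two small sets of voters, $S$ and $T$, and then describe the algorithm.

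**Removing Expensive Voters.** Let $\Phi(S)=\sum_c\min(2n,x_c(S))$. By (4), $\Phi(S)\le6k$ for every $S$. Choose $S$ that maximizes $\Phi(S)-L|S|$. Comparing with the empty set gives $|S|\le6s$. Let $U=\{c:x_c(S)\ge n\}$. For each $i\notin S$, maximality gives
$$\sum_{c\notin U}\min(n,x_{ic})\le\Phi(S\cup\{i\})-\Phi(S)\le L.\tag{5}$$

**Bounding the Remaining Displacements.** For each candidate $c$, the function
$$\delta_c(u,u')=\min\big(n,|\mathrm{pos}_u(c)-\mathrm{pos}_{u'}(c)|\big)$$
is a pseudometric on votes. Form a bipartite graph on the $2n$ voters, joining $v_i$ and $v'_j$ if $\sum_{c\notin U}\delta_c(v_i,v_j')\le L$. Take a spanning tree of each component, by some fixed rule. For $c\notin U$, let $f_c$ be the sum of $\delta_c$ over all tree edges. For $c\in U$, let $f_c=0$. There are fewer than $2n$ tree edges, so $\sum_cf_c\le2nL$.

By (5), for each $i\notin S$ the voters $v_i$ and $v'_{\nu(i)}$ lie in the same component. The triangle inequality along the tree path between them gives
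$$\min(n,x_{ic})\le f_c\qquad\text{for all }i\notin S\text{ and }c\notin U.\tag{6}$$

**Sorting the Candidates.** Let $T$ contain each voter outside $S$ independently with probability $p=s/n$. Give each candidate the score
$$g_c=f_c+\min\big(n,x_c(S\cup T)\big).$$
By (4), $\sum_cg_c\le2nL+4k\le6nL$. Sort the candidates by nonincreasing score, breaking ties by name, and let $\rho(c)$ be the rank of $c$. If $g_c>0$, then $\rho(c)\le6nL/g_c$.

We claim that each $c\in R$ always has $g_c>0$, and that
$$\mathbb E[1/g_c]\le3/s.\tag{7}$$
If $c\in U$ or $f_c\ge n$, then $g_c\ge n>s$ and we are done. Otherwise (6) gives $x_{ic}\le f_c$ for all $i\notin S$. Let $Y_i=x_{ic}\cdot[i\in S\cup T]$ and $Y=\sum_iY_i$. If $f_c=0$, then $Y=x_c>0$, so $g_c>0$ in every case. Reading $0/0$ as $0$, for each voter $i$ we have
$$\mathbb E\Big[\frac{Y_i}{Y}\Big]\ge p\,x_{ic}\,\mathbb E\Big[\frac1{f_c+Y}\Big].$$
This is clear if $i\in S$ or $x_{ic}=0$. Otherwise, by independence, the left side equals $p\,x_{ic}\,\mathbb E[1/(x_{ic}+Y-Y_i)]$, and $x_{ic}+Y-Y_i\le f_c+Y$.

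Summing over $i$ and using $x_c\ge n/2$, we obtain
$$\mathbb E\Big[\frac1{f_c+Y}\Big]\le\frac1{p\,x_c}\le\frac2s.$$
Since $1/g_c\le1/n+1/(f_c+Y)$, inequality (7) follows.

As $|R|\le k/n$, we conclude that
$$\mathbb E\sum_{c\in R}\rho(c)\le\frac kn\cdot6nL\cdot\frac3s=18L^2.$$
Also $\mathbb E|T|\le s$. By Markov's inequality, some $T$ satisfies both $|T|\le3s$ and $\sum_{c\in R}\rho(c)\le54L^2$.

**The Algorithm.** We enumerate all disjoint sets $S$ and $T$ with $|S|\le6s$ and $|T|\le3s$, together with all possible restrictions of $\nu$ to $S\cup T$. There are at most $(n^2+1)^{9s}=2^{O(L)}$ choices, because $n\le k$. For each choice, we compute $U$, the trees, and the ranks in polynomial time. We then enumerate all sets of candidates whose ranks sum to at most $Q=54L^2$, and apply Lemma 9 to each. By the argument above, $R$ is one of the sets that we try.

There are $\binom Qj$ ordered $j$-tuples of positive integers with sum at most $Q$. So, for each choice, the number of sets is at most
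$$\sum_{j\ge0}\frac1{j!}\binom Qj\le\sum_{j\ge0}\frac{Q^j}{(j!)^2}\le e^{2\sqrt Q}=2^{O(L)}.$$
They can be listed with polynomial delay by backtracking. Lemma 9 takes time $O^*(3^{2L})$ per set, so the whole deterministic algorithm runs in time $O^*(2^{O(L)})$. ∎

## 5 Conclusions

Assuming ETH, we have determined how the time needed to compute the isomorphic swap and Spearman distances depends on the number of candidates, the number of voters, and the distance bound, up to constants in the exponents. The two distances behave alike with respect to the first parameter and very differently with respect to the other two. We have not optimized the constants in our algorithms and make no claim about their practical performance.

Several questions remain. Theorem 10 gives polynomial time when the average distance $k/n$ between matched votes is bounded, but we do not know whether either problem is FPT for this parameter. In Theorem 7 the number of voters grows as $\varepsilon$ decreases, so the best approximation ratio for two voters is open. Finally, Theorem 2 concerns exact computation, and it leaves room for approximation schemes that run in time $O^*(2^{O(m)})$.
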